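# Exponential Braess-like Paradoxes in Nonatomic Neighbourhood Balancing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a neighbourhood balancing game, a continuum of players chooses among $n$ resources, and each player pays for the mass on its own resource and on nearby ones. Auger, Cohen and Lobstein gave an example in which making a resource cheaper multiplies the equilibrium cost by $5/4$. We show that, for symmetric graphical games with continuous non-decreasing vertex-cost functions, the worst such factor is $2^{\Theta(n)}$. On stars its supremum is exactly $2^{n-1}$, even when equilibria are unique. On every graph, the cost of the best equilibrium is multiplied by at most $4^n$. The bound $4^n$ holds along every trajectory in which only the worst-off players move, and for these trajectories the base $4$ is optimal.

## 1. Introduction

A library has one large hall and several side rooms, and noise travels both ways between the hall and each room. The largest side room is closed, the others are too noisy, and all readers sit in the hall. One morning the closed room is opened, and most readers move into it. Their noise makes the hall less pleasant. The emptier hall makes a second, smaller room attractive, and then a third one. By noon every room is packed and every reader is worse off. How much worse can it get?

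### 1.1. Our results

We ask this question for the *Neighbourhood Balancing Games* (NBGs) of Auger, Cohen and Lobstein [2]. They present a symmetric game on two vertices in which lowering one vertex-cost function raises the equilibrium cost from $1$ to $5/4$. They also bound the price of stability of symmetric graphical games by $d+1$ for polynomial costs of degree $d$. This limits the paradox for polynomials, but gives no limit for general costs.

We consider symmetric graphical games on $n$ vertices, with arbitrary weights and arbitrary continuous non-decreasing vertex-cost functions.

- On a star, lowering one vertex-cost function can multiply the cost of the unique equilibrium by a factor arbitrarily close to $2^{n-1}$ (Theorem 4.1). This is optimal for stars (Theorem 4.2).
- On any graph, if only the worst-off players move, the largest cost paid never exceeds $4^n$ times its initial value (Theorem 3.1). It follows that the egalitarian price of stability is at most $4^n$, and so is the factor by which the best equilibrium can deteriorate (Corollary 3.4).
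- Such moves can reach an equilibrium that costs $4^{\,n-O(\sqrt{n\log n})}$ times the initial cost (Theorem 3.6).

We also deduce that, for fixed $n\ge2$ and growing degree $d$, the worst utilitarian price of stability has order $d/\log d$ (Corollary 3.5).

For the best equilibrium on general graphs, we do not determine the base of the exponential. It lies between $2$ and $4$.

### 1.2. State of the art

The paradox is due to Braess [3], and its severity is well understood in selfish routing. With one commodity and $N$ nodes, Roughgarden [10] proved that the worst factor is $\lfloor N/2\rfloor$. Lin, Roughgarden, Tardos and Walkover [8] showed that it can be exponential in the size of the network with two commodities. They also gave exponential upper bounds that do not depend on the latency functions. Their work is the closest to ours, and we borrow from it the idea of bounding the paradox through the largest cost paid.

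In routing, the paradox arises because strategies consist of several resources. If each player chooses a single resource and resources do not interact, there is no paradox. Fujishige *et al.* [6] extend this immunity to matroids, and Chen, Wang and Yu [5] characterize the immune strategy systems. For interacting resources, Chau and Sim [4] bound the price of anarchy under assumptions on the cost map. For NBGs the price of anarchy is already unbounded on two vertices [2], and the potential need not be convex.

We use the potential function of [2]. Our star repeats, at smaller and smaller scales, the doubling seen in the two-vertex example with price of stability close to $2$ in [2, Section 3.10]. Using a potential as a Lyapunov function is standard; see Sandholm [11].

### 1.3. Outline of the paper

Section 2 gives the definitions. Section 3 proves the bound $4^n$, derives its consequences for the price of stability, and shows that the base $4$ is optimal for trajectories. Section 4 solves the case of stars.

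## 2. Neighbourhood Balancing Games and the Braess ratio

### 2.1. General model

We follow the terminology of [2]. A *mass distribution* is a vector $x\ge0$ in $\mathbb R^n$ whose entries sum to $r>0$. The set of mass distributions is $\Delta_r(n)$. Vertex $i$ is *charged* if $x_i>0$. We write $e_i$ for the $i$-th basis vector and $t_+=\max(t,0)$.

In a *graphical* NBG, the cost of vertex $i$ is
$$C_i(x)=f_i(x_i)+\sum_{j\ne i}\alpha_{j,i}\,x_j .$$
The weights $\alpha_{j,i}$ are nonnegative. Each *vertex-cost function* $f_i$ is continuous, non-decreasing, and positive on $(0,r]$. The game is *symmetric* if $\alpha_{i,j}=\alpha_{j,i}$ for all $i\ne j$; the pairs of positive weight then form its *underlying graph*. **Unless stated otherwise, all games are symmetric and graphical.**

A distribution is an *equilibrium* if every charged vertex has minimum cost. This minimum is the *cost of the equilibrium*. Equilibria exist [2, Theorem 3.1], and we denote by $\mathrm{eq}(G)$ the least cost of an equilibrium of $G$.

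The *utilitarian* and *egalitarian* social costs are
$$\mathcal C_u(x)=\frac1r\sum_i x_iC_i(x),\qquad \mathcal C_e(x)=\max_{i:\,x_i>0}C_i(x).$$
The prices of stability are $PoS_u(G)=\mathrm{eq}(G)/\min\mathcal C_u$ and $PoS_e(G)=\mathrm{eq}(G)/\min\mathcal C_e$.

The costs $C_i$ are defined on all of $[0,r]^n$ and are non-decreasing in every coordinate. The *potential*
$$\Phi(x)=\sum_i\int_0^{x_i}f_i(t)\,dt+\sum_{i<j}\alpha_{i,j}x_ix_j$$
is continuously differentiable there, with $\partial\Phi/\partial x_i=C_i$ [2, Proposition 3.6].

**Remark.** In our examples, some $f_i$ vanish on an interval. To make them positive, replace every $C_i$ by $(C_i+\theta)/(1+\theta)$ with $\theta>0$ small. This preserves all comparisons between costs, keeps a cost of $1$ equal to $1$, and changes other costs arbitrarily little. We leave this step implicit.

### 2.2. The Braess ratio

Write $G'\le G$ if $G'$ is obtained from $G$ by lowering vertex-cost functions pointwise, lowering weights, or both. The *Braess ratio* on $n$ vertices is
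$$\beta(n)=\sup_{G'\le G}\frac{\mathrm{eq}(G')}{\mathrm{eq}(G)} .$$
A best equilibrium of $G$ has egalitarian cost at most $\mathrm{eq}(G)$ in $G'$. Hence
$$\frac{\mathrm{eq}(G')}{\mathrm{eq}(G)}\le PoS_e(G'). \tag{1}$$

**A first example: symmetry is needed.** Take $r=1$ and the non-symmetric affine game
$$C_1(x)=1+Lx_2,\qquad C_2(x)=b+Lx_2 .$$
For $b=2$, the only equilibrium is $e_1$, with cost $1$. For $b=0$, the only equilibrium is $e_2$, with cost $L$. Without symmetry, the ratio is therefore unbounded on two vertices.

### 2.3. Improving trajectories

When there are several equilibria, we can also ask which ones the players may reach after a change of costs. An *improving trajectory* is a Lipschitz map $x:[0,T]\to\Delta_r(n)$ such that, for almost every time $s$ and every vertex $i$,
$$\dot x_i(s)<0\ \Rightarrow\ C_i(x(s))=\mathcal C_e(x(s)),$$
$$\dot x_i(s)>0\ \Rightarrow\ C_i(x(s))\le\mathcal C_e(x(s)).$$
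Thus only the worst-off players move, and they go to vertices that cost no more. The trajectory is *strictly improving* if the last inequality is strict.

### 2.4. Summary

The table gives the supremum of each quantity over games with $n\ge2$ vertices.

| Quantity | Lower bound | Upper bound |
|---|---|---|
| Braess ratio and $PoS_e$, stars | $2^{n-1}$ | $2^{n-1}$ |
| Braess ratio and $PoS_e$, all graphs | $2^{n-1}$ | $4^n$ |
| Growth of $\mathcal C_e$ along an improving trajectory | $4^{\,n-O(\sqrt{n\log n})}$ | $4^n$ |

## 3. Equilibria on general graphs

### 3.1. The cost along a trajectory

**Theorem 3.1.** *Let $x:[0,T]\to\Delta_r(n)$ be an improving trajectory, and let $k$ be the number of vertices charged in $x(T)$. Then*
$$\mathcal C_e(x(T))\le 4^k\,\mathcal C_e(x(0)).$$

The potential decreases along the trajectory, but a small potential does not imply small costs when the $f_i$ are steep. We therefore separate the mass that has already settled for good from the rest, and follow the potential per unit of unsettled mass. We first prove a lemma.

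**Lemma 3.2.** *Let $x\in\Delta_r(n)$ and $0\le w\le x$ with $w\ne x$. Put*
$$X=r-\sum_i w_i,\qquad P=\frac{\Phi(x)-\Phi(w)}{X},\qquad M=\mathcal C_e(x).$$
*Then $0\le P\le M$. Moreover, every vertex $j$ with $w_j=x_j$ and $C_j(x)\le M$ satisfies*
$$C_j(x)-C_j(w)-M+P\ \le\ \frac{PX}{\max(X,w_j)} . \tag{2}$$

*Proof.* Let $h=x-w$. Its entries are nonnegative, sum to $X$, and vanish on the uncharged vertices of $x$. Integrating the gradient of $\Phi$ from $w$ to $x$, and using the monotonicity of the costs, gives
$$0\le\sum_i h_iC_i(w)\ \le\ PX\ \le\ \sum_i h_iC_i(x)\le MX. \tag{3}$$
This proves the first claim.

Since $C_j(x)\le M$ and $C_j(w)\ge0$, the left side of (2) is at most $P$. This proves (2) when $w_j\le X$.

Suppose now that $w_j>X$. As $h_j=0$, the difference $D=C_j(x)-C_j(w)$ equals $\sum_{i\ne j}\alpha_{i,j}h_i$. By symmetry and (3),
$$w_jD=\sum_{i\ne j}h_i\,\alpha_{j,i}w_j\le\sum_i h_iC_i(w)\le PX .$$
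Since $P\le M$, the left side of (2) is at most $D\le PX/w_j$. ∎

*Proof of Theorem 3.1.* Fix a vertex $i$ charged in $x(T)$ and a number $0<\varepsilon<x_i(T)$. Put $W=x(T)-\varepsilon e_i$, and define the settled mass by
$$w_j(s)=\min\Big(W_j,\ \min_{s\le s'\le T}x_j(s')\Big).$$
Each $w_j$ is Lipschitz and non-decreasing. We have $w(s)\le x(s)$ and $w(T)=W$.

If $w_j(s)<x_j(s)$, then $w_j$ is constant near $s$. If $w_j(s)=x_j(s)$, then the nonnegative function $x_j-w_j$ has a minimum at $s$. Hence, for almost every $s$,
$$\dot w_j>0\quad\Rightarrow\quad w_j=x_j\ \text{ and }\ \dot x_j=\dot w_j. \tag{4}$$

Let $X(s)$, $P(s)$ and $M(s)$ be the quantities of Lemma 3.2 for the pair $x(s),w(s)$. For every $j$,
$$X(s)=\varepsilon+\sum_l\big(W_l-w_l(s)\big)\ \ge\ \varepsilon+W_j-w_j(s). \tag{5}$$
In particular $X\ge\varepsilon$, so $P$ is Lipschitz. Differentiating $XP=\Phi(x)-\Phi(w)$, and using $\sum_j\dot x_j=0$, we get
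$$X\dot P=\sum_j\big(C_j(x)-M\big)\dot x_j+\sum_j\big(P-C_j(w)\big)\dot w_j .$$

Every term of the first sum is nonpositive, because the trajectory is improving. We keep only the terms with $\dot w_j>0$. By (4), these vertices have $w_j=x_j$ and $\dot x_j=\dot w_j>0$, hence also $C_j(x)\le M$. Lemma 3.2 then gives
$$X\dot P\ \le\ \sum_j\big(C_j(x)-C_j(w)-M+P\big)\dot w_j\ \le\ PX\sum_j\frac{\dot w_j}{\max(X,w_j)} .$$
By Grönwall's inequality,
$$P(T)\le P(0)\,\exp\Big(\sum_j\int_0^T\frac{\dot w_j\,ds}{\max(X,w_j)}\Big).$$

The $j$-th integral is zero if $W_j=0$. For the other $k$ vertices, (5) bounds it by
$$\int_0^{W_j}\frac{dt}{\max(W_j-t,\,t)}=2\int_{W_j/2}^{W_j}\frac{dt}{t}=\ln4 .$$
Hence $P(T)\le4^kP(0)\le4^kM(0)$. Finally,
$$P(T)=\frac{\Phi(x(T))-\Phi(x(T)-\varepsilon e_i)}{\varepsilon}$$
tends to $C_i(x(T))$ as $\varepsilon\to0$. Since $i$ was any charged vertex, the theorem follows. ∎

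**Remark.** No bound holds if any player may move to a cheaper vertex. For $\Lambda\ge1$, take four vertices $u,u',v,z$ with
$$f_u=f_{u'}=1,\quad f_z=\Lambda,\quad f_v(t)=\Lambda(t-8\Lambda)_+,\quad \alpha_{u',v}=\tfrac14,\quad \alpha_{u,z}=\Lambda,$$
and no other edges. Start with mass $8\Lambda$ on $u$ and $2$ on $u'$, so that everybody pays $1$. Move all the mass of $u$ to $v$, which costs $1/2$. Now $u'$ costs $1+2\Lambda$. Move one unit from $u'$ to $z$ and the other to $v$. Every move goes to a cheaper vertex, and the result is an equilibrium of cost $\Lambda$.

### 3.2. Existence of an equilibrium of bounded cost

We use the viability theorem of Haddad [7] (see also [1, Chapter 4]) in the following form. Let $K\subset\mathbb R^n$ be compact and convex. Let $F$ be an upper semicontinuous set-valued map on $K$ with nonempty compact convex values. Suppose that $F(x)$ meets the tangent cone of $K$ at every $x\in K$. Then, from every point of $K$, there is an absolutely continuous curve $x:[0,\infty)\to K$ with $\dot x\in F(x)$ almost everywhere.

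**Theorem 3.3.** *For every mass distribution $y$, there is an equilibrium of cost at most $4^n\,\mathcal C_e(y)$.*

*Proof.* A charged vertex stays charged under small perturbations, so $\mathcal C_e$ is lower semicontinuous. So is the function
$$\Gamma(x)=\mathcal C_e(x)-\min_jC_j(x)\ \ge0,$$
which vanishes exactly at the equilibria. Define
$$I(x)=\{i: C_i(x)\ge\mathcal C_e(x)\},\qquad J(x)=\{j: C_j(x)=\min_lC_l(x)\}.$$
Let $F(x)$ be the set of differences $p-q$, where $p$ and $q$ are probability vectors supported on $J(x)$ and $I(x)$ respectively.

For $x'$ close to $x$, we have $I(x')\subseteq I(x)$ and $J(x')\subseteq J(x)$, so $F$ is upper semicontinuous. The set $I(x)$ contains a charged vertex $i$, and for $j\in J(x)$ the vector $e_j-e_i\in F(x)$ is tangent to $\Delta_r(n)$. There is therefore a solution $x(s)$ starting from $y$. It is Lipschitz because $F$ is bounded.

Let $T\in[0,\infty]$ be the first time at which the solution meets the closed set of equilibria. Before $T$, the sets $I(x)$ and $J(x)$ are disjoint. For almost every $s$, the equality $x_i(s)=0$ implies $\dot x_i(s)=0$. Thus $q$ is supported on charged vertices of cost $\mathcal C_e(x)$. Up to time $T$, the trajectory is therefore improving and satisfies
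$$\frac{d}{ds}\Phi(x(s))=-\Gamma(x(s)).$$

If $T$ is finite, we apply Theorem 3.1 on $[0,T]$. Otherwise, since $\Phi$ is bounded, there are times $s_l$ with $\Gamma(x(s_l))\to0$. We may assume that $x(s_l)$ converges to some $x^*$. By lower semicontinuity and Theorem 3.1, $\Gamma(x^*)=0$ and $\mathcal C_e(x^*)\le4^n\mathcal C_e(y)$. ∎

### 3.3. The Price of Stability

Taking for $y$ an egalitarian optimum and using (1), we obtain:

**Corollary 3.4.** *Every symmetric graphical NBG on $n$ vertices satisfies $PoS_e\le4^n$. Consequently $\beta(n)\le4^n$.*

The utilitarian price of stability has no bound in terms of $n$ alone. Two non-adjacent vertices with costs $1$ and $t^d$ form Pigou's example, whose ratio is $\Theta(d/\log d)$ [9]. For fixed $n$, this is the worst possible order.

**Corollary 3.5.** *If the vertex-cost functions are polynomials with nonnegative coefficients and degree at most $d$, where $d\ge2$, then*
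$$PoS_u\le 8\cdot4^n\,\frac{d}{\ln d}.$$

*Proof.* Let $y$ minimize $\mathcal C_u$, and put $U=\mathcal C_u(y)$ and $\delta=(\ln d)/(4d)\le1/2$. By Markov's inequality, the vertices costing more than $U/\delta$ carry mass at most $\delta r$. Likewise, the set $S$ of vertices costing at most $2U$ carries mass at least $r/2$.

Empty the former vertices and spread their mass proportionally over $S$. The masses on $S$ grow by a factor at most $1+2\delta$, so the vertices of $S$ now cost at most
$$2U(1+2\delta)^d\le2U\sqrt d\le 8Ud/\ln d .$$
Any other charged vertex has kept its own mass, and costs at most $(1+2\delta)U/\delta\le8Ud/\ln d$. We conclude with Theorem 3.3. ∎

### 3.4. The base 4 is optimal for trajectories

**Theorem 3.6.** *For every large $n$, there are games $G'\le G$ on $n$ vertices with the following properties. The game $G$ has a unique equilibrium $y$, and $\mathcal C_e(y)=1$ in both games. In $G'$, a strictly improving trajectory leads from $y$ to an equilibrium of cost at least $4^{\,n-O(\sqrt{n\log n})}$.*

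The trajectory fills $N$ vertices, called *stores*, one after the other. The mass not yet stored passes through a small, reusable set of *relays*.

*Proof.* **Auxiliary functions.** Let $m\ge3$ and $\rho=4m/(m+3)\ge2$. For $0\le k<m$, put
$$q_k=\frac{2m+2}{2m+2-k}\in[1,2),\qquad \sigma_k=\frac{q_k}{2m-k},\qquad L_k(a)=\sigma_k\,(2m-2k+a).$$
These increasing affine functions have four properties.

- **(a)** $L_0(0)=1$, $\ L_k(0)\ge1/m$, and $L_k(2m)=2q_k<4$.
- **(b)** $\sigma_k(2m-a)\le L_k(a)$ for $a\ge k$, strictly for $a>k$.
- **(c)** $L_{k+1}(k+1)<L_k(k+1)$ for $k\le m-2$. Indeed, the two sides are $q_k\frac{2m+2-k}{2m+1-k}$ and $q_k\frac{2m+1-k}{2m-k}$.
- **(d)** $L_{m-1}(2m-1)=(4m+2)/(m+3)>\rho$.

**The game $G'$.** Let $r=1$, $N\ge1$, $g=\lceil\log_2(4m)\rceil$ and $\Lambda=\rho^N$. For $\ell\ge1$, put
$$\delta_\ell=(2m)^{-\ell},\qquad c_\ell=(2m-1)\delta_\ell,\qquad \pi_\ell=\rho^{\ell-1}.$$
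The vertices are the stores $v_1,\dots,v_N$, one vertex $z$, and $mg$ relays $u_{\ell,k}$ with $0\le k<m$. The first index of a relay is read modulo $g$. Let $u^*=u_{N,m-1}$. The vertex-cost functions are
$$f_{v_\ell}(t)=\frac{N\Lambda}{\delta_N}(t-c_\ell)_+,\qquad f_z=\frac\Lambda2,\qquad f_{u_{\ell,k}}=\pi_\ell L_k(0)\quad(1\le\ell\le g).$$
There are three kinds of edges.

- For $1\le\ell\le N$, the edge $v_\ell u_{\ell,k}$ has weight $\pi_\ell\sigma_k/\delta_\ell$.
- For $g<\ell\le N$, the edge $v_{\ell-1}u_{\ell,k}$ has weight $\big(\pi_\ell L_k(0)-\pi_{\ell-g}L_k(2m-1)\big)/c_{\ell-1}$. This is positive by (a), because $\rho^g\ge4m$.
- The vertex $z$ is joined, with weight $2\Lambda/\delta_N$, to every relay except $u^*$.

Since $g\ge2$, no edge is defined twice.

Say that a distribution is *in position $(\ell,a)$* if each $v_i$ with $i<\ell$ carries $c_i$, the store $v_\ell$ carries $a\delta_\ell\le c_\ell$, and the remaining mass $(2m-a)\delta_\ell$ is on relays. In this position,
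$$C_{u_{\ell,k}}=\pi_\ell L_k(a). \tag{6}$$
This is immediate for $\ell\le g$. For $\ell>g$, by induction, the relay's own cost and the stores up to $v_{\ell-g}$ contribute $\pi_{\ell-g}L_k(2m-1)$. The store $v_{\ell-1}$ brings the total to $\pi_\ell L_k(0)$, and $v_\ell$ adds $\pi_\ell\sigma_ka$.

**The trajectory.** Let $y$ put all the mass on $u_{1,0}$, which costs $1$. Stage $\ell$ starts in position $(\ell,0)$, with the unstored mass on $u_{\ell,0}$. It consists of the following moves.

1. For $k=0,\dots,m-2$: move mass from $u_{\ell,k}$ to $v_\ell$ until $a=k+1$, then move all the mass of $u_{\ell,k}$ to $u_{\ell,k+1}$.
2. Move mass from $u_{\ell,m-1}$ to $v_\ell$ until $a=2m-1$.
3. If $\ell<N$, move all the mass of $u_{\ell,m-1}$ to $u_{\ell+1,0}$.

When the unstored mass is on $u_{\ell,k}$, the store $v_\ell$ costs $\pi_\ell\sigma_k(2m-a)$. By (6), (b), (c) and (d), the destination of each move is strictly cheaper than its origin, except at finitely many instants.

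We next check that the origin is a most expensive charged vertex. During a change of relay in Step 1, the cost of $v_\ell$ lies between its values before and after the change. By (b) and (c), both values are at most the cost of the origin.

Consider now a store $v_i$ that has been filled. Every relay $u$ satisfies $\alpha_{v_i,u}\le C_u/c_i$, and the relays carry at most $\delta_i\le c_i/2$. Hence
$$\sum_u\alpha_{u,v_i}x_u\ \le\ \tfrac12\max\{C_u: u\text{ is a charged relay}\}. \tag{7}$$
So the filled stores are also cheaper than the origin.

After stage $N$, the relay $u^*$ carries $\delta_N$ and costs more than $\Lambda$. Move $\delta_N/2$ from it to $z$, which costs $\Lambda/2$. Then move $\delta_N/(2N)$ from it to each store. By (7), the stores cost at most $\Lambda/2+C_{u^*}/2<C_{u^*}$ during these moves, so the moves are strictly improving.

At the end, $z$ and all the stores cost $\Lambda/2$. All the relays are empty and cost at least $\Lambda$. This is an equilibrium of cost $\Lambda/2$.

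**Parameters.** Given $n$, take $m=\lceil\sqrt{n/\ln n}\,\rceil$ and $N=n-mg-1$. Then
$$\frac\Lambda2=\frac12\,4^N\Big(1+\frac3m\Big)^{-N}\ \ge\ \frac12\,4^{\,n-mg-1}e^{-3n/m}=4^{\,n-O(\sqrt{n\log n})}.$$
To obtain $G$, add to every vertex-cost function other than that of $u_{1,0}$ a constant larger than all possible costs of $u_{1,0}$. ∎

**Remark.** The equilibrium reached need not be the best equilibrium of $G'$, so this theorem gives no lower bound on $\beta(n)$. It shows that an upper bound on $\beta(n)$ with a base below $4$ cannot come from an estimate valid for all improving trajectories.

## 4. The Braess ratio for stars

In this section the underlying graph is a star with centre $0$ and leaves $1,\dots,k$, where $k=n-1\ge1$. We write $\alpha_j=\alpha_{0,j}$. After rescaling masses, we can assume that $r=1$.

### 4.1. An exponential paradox

**Theorem 4.1.** *For every $n\ge2$ and $\varepsilon>0$, there is a game $G_0$ on the star with $n$ vertices, with convex piecewise affine vertex-cost functions, such that the following holds. Let $G_b$ be obtained by adding the constant $b$ to $f_1$. Then:*

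1. *$G_0$ has a unique equilibrium, and its cost is at least $2^{n-1}-\varepsilon$;*
2. *for $b\ge\varepsilon$, the distribution $e_0$ is an equilibrium of $G_b$, of cost $1$;*
3. *for $b\ge2^n$, it is the only equilibrium of $G_b$.*

*Proof.* Choose $0<\eta\le\min(\varepsilon,1/8)$ so that $q=1+(1-\eta)^2$ satisfies $q^k>2^k-\varepsilon$. For $1\le j\le k$, put
$$c_j=(1-\eta)\,\eta^{j-1},\qquad \alpha_j=(1-\eta)\,(q/\eta)^{j-1}.$$
For $0\le j\le k$, we then have
$$1-\sum_{i=1}^{j}c_i=\eta^j,\qquad 1+\sum_{i=1}^{j}\alpha_ic_i=q^j. \tag{8}$$
Let $A=\sum_j\alpha_j$, choose $K>\max(2nA,\ k2^n/\eta^k)$, and define
$$f_0(t)=1,\qquad f_j(t)=K\,(t-c_j)_+ .$$

Let $x$ be an equilibrium of $G_b$, for any $b\ge0$, and let $\lambda$ be its cost. Every leaf satisfies $x_j\le c_j+\lambda/K$. If no leaf of index greater than $j$ is charged, then (8) gives $\lambda\le C_0(x)\le q^j+\lambda A/K$, whence
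$$\lambda\le2q^j. \tag{9}$$
With $j=k$, this gives $\lambda<2^n$. Therefore $x_0\ge\eta^k-k\lambda/K>0$, and $\lambda=C_0(x)$.

**Case when $b=0$.** We show by induction that $x_j>c_j$ for every leaf. If this holds for the leaves before $j$, then (8) gives $x_0\le\eta^{j-1}$ and $\lambda\ge q^{j-1}$. Thus
$$\alpha_jx_0\le(1-\eta)q^{j-1}<\lambda\le C_j(x).$$
So $f_j(x_j)>0$, that is, $x_j>c_j$. It follows from (8) that $\lambda\ge q^k$.

All vertices are charged, so the masses of the leaves satisfy
$$x_j=c_j+\frac1K\Big(1+\sum_{i\ge1}\alpha_ix_i-\alpha_j\big(1-\sum_{i\ge1}x_i\big)\Big).$$
The right side is a contraction for the maximum norm, with constant at most $nA/K<1/2$. The equilibrium is therefore unique.

**Case when $b\ge\varepsilon$.** At $e_0$, the centre costs $1$. Leaf $1$ costs $b+1-\eta\ge1$, and each other leaf costs $\alpha_j\ge1$. So $e_0$ is an equilibrium.

**Case when $b\ge2^n$.** Since $\lambda<2^n$, leaf $1$ is uncharged. Hence $x_0\ge c_1+\eta^k-k\lambda/K>1-\eta$. Suppose that some leaf is charged, and let $j\ge2$ be the largest such index. Then
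$$\lambda\ge\alpha_jx_0\ge\frac{(1-\eta)^2}{\eta}\,q^{j-1}>4q^{j-1}>2q^j,$$
which contradicts (9). Thus $x=e_0$. ∎

Together with Corollary 3.4, this gives
$$2^{n-1}\le\beta(n)\le4^n .$$
By the second item, an arbitrarily small decrease of one vertex-cost function can multiply the cost of the best equilibrium by almost $2^{n-1}$.

### 4.2. A matching upper bound

**Theorem 4.2.** *Every symmetric graphical NBG whose underlying graph is contained in a star with $n\ge2$ vertices satisfies $PoS_e\le2^{n-1}$.*

*Proof.* Fix a distribution $y$. We look for an equilibrium of cost at most $2^k\mathcal C_e(y)$.

We may assume that the $f_i$ are strictly increasing. Indeed, we can replace $f_i(t)$ by $f_i(t)+\theta t$ and let $\theta\to0$; a limit of equilibria of these games is an equilibrium of the original game, with the limiting cost. We also scale the costs so that $\mathcal C_e(y)=1$.

For $s\in[0,1]$, let $x(s)$ minimize $\Phi$ among the distributions with $x_0=s$. The leaves are pairwise non-adjacent, so this problem is strictly convex, and $x(s)$ is unique and continuous in $s$. In $x(s)$, all charged leaves have the cost
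$$\mu(s)=\min_{j\ge1}C_j(x(s)).$$
Put $\kappa(s)=C_0(x(s))$. Then $x(s)$ is an equilibrium if $\kappa(s)=\mu(s)$, or if $s=0$ and $\kappa(s)\ge\mu(s)$, or if $s=1$ and $\kappa(s)\le\mu(s)$. In each case its cost is at most $\mu(s)$. We use two rules.

**Rule 1.** *If $z\ne0$ is a nonnegative vector on the leaves with total at least $1-s$, then $\mu(s)\le\max_{j:\,z_j>0}\big(f_j(z_j)+\alpha_js\big)$.*

Indeed, some leaf with $z_j>0$ satisfies $z_j\ge x_j(s)$.

**Rule 2.** *If a distribution $z$ has $z_0\ge s$ and all its charged leaves cost at most $\mu(s)$, then $0\le x_j(s)-z_j\le z_0$ for every leaf $j$.*

Indeed, if $z_j>0$, then $f_j(z_j)\le\mu(s)-\alpha_js\le f_j(x_j(s))$. So all the differences are nonnegative, and their sum is $z_0-s$.

If $y_0<1$, Rule 1 gives $\mu(y_0)\le1$. If $y_0=1$, then $x(y_0)=y$ and $\kappa(y_0)=1$. We are therefore done if $x(y_0)$ is an equilibrium. Otherwise one of the following two cases holds, and in both $\mu(y_0)\le1$.

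**Case when $y_0<1$ and $\kappa(y_0)<\mu(y_0)$.** By continuity, $x(s^*)$ is an equilibrium for some $s^*>y_0$. We have
$$\sum_{j\ge1}\alpha_jx_j(y_0)\le\kappa(y_0)<1 .$$
So the leaves with $\alpha_j(s^*-y_0)>1$ carry less than $s^*-y_0$ in $x(y_0)$, and the other leaves carry more than $1-s^*$. Applying Rule 1 to the masses of the latter gives $\mu(s^*)\le\mu(y_0)+1\le2$.

**Case when $y_0>0$ and $\kappa(y_0)>\mu(y_0)$.** Let $s^*$ be the largest $s\le y_0$ with $\kappa(s)=\mu(s)$, or $0$ if there is none. Then $x(s^*)$ is an equilibrium, and $\kappa\ge\mu$ on $[s^*,y_0]$.

Suppose that $\mu(s^*)>2^k$. For $0\le i\le k$, put $\lambda_i=2^{i-k}\mu(s^*)>1$, and let $t_i$ be the largest $s\in[s^*,y_0]$ with $\mu(s)=\lambda_i$. Then $t_0\ge\dots\ge t_k$, and $\mu\le\lambda_i$ on $[t_i,y_0]$.

Let $S_i$ be the set of leaves charged in $x(t_i)$. By Rule 2, $S_0\subseteq\dots\subseteq S_k$, and $x_j(t_i)\ge y_j$ for every leaf $j$. We claim that
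$$\alpha_j\big(x_j(t_i)-y_j\big)\le\lambda_l\qquad\text{whenever } l\le i\text{ and } j\in S_l. \tag{10}$$

If $\alpha_jy_0\le\lambda_l$, this follows from Rule 2 with $z=y$. Otherwise, put $\tau=\lambda_l/\alpha_j<y_0$. Since $j\in S_l$, we have $\alpha_jt_l\le\lambda_l$, so $\tau\ge t_l$. Thus $\mu(\tau)\le\lambda_l=\alpha_j\tau$, which forces $x_j(\tau)=0$. Rule 2 with $z=x(\tau)$ now gives $x_j(t_i)\le\tau$, and (10) follows.

Finally, we prove by induction that $|S_i|\ge i+1$. Suppose that this first fails at $i$. Then $S_i$ consists of exactly $i$ leaves, which can be numbered $j_0,\dots,j_{i-1}$ with $j_l\in S_l$. The centre is charged in $y$, so $C_0(y)\le1$. Using $t_i\le y_0$ and (10), we obtain
$$\lambda_i\le\kappa(t_i)\le C_0(y)+\sum_{j\in S_i}\alpha_j\big(x_j(t_i)-y_j\big)\le1+\sum_{l<i}\lambda_l=1+\lambda_i-\lambda_0<\lambda_i ,$$
a contradiction.

So $|S_k|\ge k+1$, which is impossible with $k$ leaves. Hence $\mu(s^*)\le2^k$. ∎

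Combining Theorems 4.1 and 4.2 with (1), we get:

**Corollary 4.3.** *For symmetric graphical NBGs on the star with $n\ge2$ vertices, the suprema of the Braess ratio and of the egalitarian price of stability both equal $2^{n-1}$.*

We do not know whether any other graph on $n$ vertices gives a larger value.
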